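\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A short proof of asymptotic normality for density estimation from mixing data with multiplicative errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic normality theorem of Trong, Ha and Hung for the Mellin kernel density estimator in the model $Y_j=X_jU_j$, where both factors are stationary and strongly mixing. A telescoping identity and one covariance inequality reduce both the variance and the limit law to the independent case. No blocks or auxiliary sequences are used, and the bandwidth need only satisfy $b_n\to0$ and $nb_n\to\infty$. The original proof relies on two properties that do not follow from its printed assumptions. We need only one of them, either one, for normality, and a specified one for the explicit variance formula. Two examples show that the printed statement is false without such a correction.
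\end{abstract}

\section{Introduction}

Let $(X_j)$ and $(U_j)$ be strictly stationary, strongly mixing sequences of positive random variables, independent of each other. The density $g$ of $U_j$ is known, and the density $f_X$ of $X_j$ is to be recovered from the products
\begin{equation}\label{model}
Y_j=X_jU_j,\qquad j=1,\dots,n.
\end{equation}
We write $f_Y$ for the density of $Y_j$.

For independent data and uniform errors, \eqref{model} is the multiplicative censoring model of Vardi \cite{Vardi}. General errors were treated with the Mellin transform by Belomestny and Goldenshluger \cite{BG}, who introduced the estimator studied here, and by Brenner Miguel \textit{et al.} \cite{BCJ}. Taking logarithms leads to additive deconvolution, where asymptotic normality was proved by Fan \cite{Fan}.

For dependent data, Brenner Miguel and Phandoidaen \cite{BP} estimated the survival function when only $(X_j)$ is dependent. Trong, Ha and Hung \cite{THH} let both sequences be dependent. Their main theorem \cite[Theorem 4.1]{THH} is the asymptotic normality of the density estimator. Its proof follows the scheme used by Masry \cite{Masry} in the additive model. First the variance is computed, by cutting the covariance series at a lag tuned to the bandwidth. Then the sample is divided into large and small blocks of tuned lengths, and four limit relations are checked.

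Proofs without blocks are known for ordinary kernel estimators. Coulon-Prieur and Doukhan \cite{CD} and, under strong mixing, El Machkouri \cite{EM} use Lindeberg's method for dependent variables (see Rio \cite{Rio}). The work closest to ours is that of Bardet \textit{et al.} \cite{BDLR}, whose Lemma~3 reduces the central limit theorem to a sum of covariances of complex exponentials. In these applications the kernel is concentrated on a window of width $b_n$, so its $L^1$ norm is small. For a deconvolution kernel this would require a separate estimate.

In this paper we compare the characteristic function of the estimator directly with the one for independent data. The difference is bounded by a series of covariances, one for each lag. Interpolation dominates this series using only the $L^2$ norm of the kernel, which Plancherel's identity supplies. Each term tends to zero, so dominated convergence finishes the proof, and the same bound gives the variance. We need neither the blocks of \cite{THH,Masry}, nor the Gaussian replacement and tuned cut-offs of \cite{EM}, nor an $L^1$ estimate of the kernel.

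The individual tools are not new. Comparing a characteristic function with a product through pairwise covariances goes back to Newman \cite{Newman}. Our first telescoping step is that of \cite{BDLR}, and the second is standard in Lindeberg's method \cite{Rio,CD,EM,BDLR}. Bradley and Bryc \cite{BB} applied interpolation to covariances, and inequality \eqref{key} below is an analogue of the bound for an operator norm by the square root of the cut norm (see Janson \cite{Janson}).

The statement in \cite{THH} needs a correction. Read literally, its assumptions imply neither its variance formula nor even tightness. Remark~\ref{rem:assumptions} identifies the two further properties on which the original proof relies, and our argument applies whenever that proof does.

Section 2 recalls the estimator and the assumptions. Sections 3 and 4 state the preliminary and the main results. Section 5 contains the two counterexamples. The proofs are in Section 6 and do not depend on Section 5.

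\section{Construction of the estimator}

\subsection{Mellin transform}

For a density $f$ on $(0,\infty)$ put $f^{mt}(p)=\int_0^\infty y^{ip}f(y)\,dy$. Independence gives $f_Y^{mt}=f_X^{mt}g^{mt}$. For $K\in L^1(\R)$ put $K^{ft}(p)=\int e^{ipu}K(u)\,du$. The norms $\|\cdot\|_q$ refer to Lebesgue measure.

\subsection{The estimator}

Fix $x>0$, a real kernel $K$ and bandwidths $b_n\in(0,1]$ with $b_n\to0$. The estimator and its normalized fluctuation are
\[
\widehat f_n(x)=\frac1{2\pi}\int x^{-1-ip}\,\frac{K^{ft}(b_np)}{g^{mt}(p)}\,\frac1n\sum_{j=1}^nY_j^{ip}\,dp,
\qquad
T_n=n^{1/2}b_n^{1/2+\kappa}\bigl(\widehat f_n(x)-\E\widehat f_n(x)\bigr),
\]
where $\kappa$ is given in $(B_1)$ below. With $Z_j=\ln(Y_j/x)$ we have
\[
T_n=\frac1{\sqrt n}\sum_{j=1}^n\bigl(\psi_n(Z_j)-\E\psi_n(Z_j)\bigr),
\]
where
\begin{equation}\label{psi}
\psi_n(z)=\frac1{2\pi}\int e^{ipz}a_n(p)\,dp,\qquad
a_n(p)=\frac{b_n^{1/2+\kappa}K^{ft}(b_np)}{x\,g^{mt}(p)}.
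\end{equation}
The function $\psi_n$ is real because $a_n(-p)=\overline{a_n(p)}$.

The strong mixing coefficient $\alpha(l)$ of a sequence $(Z_j)$ is the supremum of $|\pr(A\cap B)-\pr(A)\pr(B)|$ over $k\ge1$, $A\in\sigma(Z_j:j\le k)$ and $B\in\sigma(Z_j:j\ge k+l)$. In our model $\alpha(l)\le\alpha_X(l)+\alpha_U(l)$, where $\alpha_X,\alpha_U$ are the coefficients of the two independent factors \cite[Section 5]{Bradley}.

\subsection{Assumptions}

Assumptions A and B are those of \cite{THH}.

\medskip\noindent\textbf{Assumption A}
\begin{itemize}
\item[$(A_1)$] $K$ is bounded, vanishes outside $[-1,1]$ and has integral one. Its moments of orders $1,\dots,m$ vanish.
\item[$(A_2)$] $|p|^\kappa K^{ft}(p)$ belongs to $L^1(\R)\cap L^2(\R)$.
\end{itemize}

\noindent\textbf{Assumption B}
\begin{itemize}
\item[$(B_1)$] There are positive constants $\kappa,c,C,D$ such that, for all $p$,
\[
c\le(1+|p|)^{\kappa}|g^{mt}(p)|\le C,\qquad (1+|p|)^{\kappa}|(g^{mt})'(p)|\le D.
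\]
\item[$(B_2)$] The pairs $(Y_j,Y_k)$, $j\ne k$, have densities with a common bound.
\end{itemize}

\noindent\textbf{Assumption C.} At least one of the following holds.
\begin{itemize}
\item[$(B_1')$] $(g^{mt})'/g^{mt}\in L^2(\R)$.
\item[$(B_2')$] Condition $(B_2)$ holds on the logarithmic scale, that is, for the pairs $(Z_j,Z_k)$.
\end{itemize}

\begin{remark}\label{rem:assumptions}
Condition $(B_2')$ is the form in which $(B_2)$ is actually used in the covariance estimates of \cite[Section 6.1]{THH}. That section also relies on its inequality (14), which in our notation reads $\sup_z|z\psi_n(z)|=O(b_n^{1/2})$. This does not follow from $(B_1)$, since differentiating $g^{mt}(p/b_n)$ produces a factor $1/b_n$. We use $(B_1')$ only to obtain the weaker property $\sup_z|z\psi_n(z)|\to0$, which may replace $(B_1')$ throughout.

Condition $(B_1')$ holds if $(g^{mt})'(p)=O(|p|^{-\kappa-1})$, as is the case for all beta laws. Condition $(B_2')$ puts no further restriction on $g^{mt}$.
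\end{remark}

\section{Preliminary results}

The probabilistic content of the paper is the following theorem, which does not refer to the model.

\begin{theorem}\label{th:general}
Let $(Z_j)$ be a strictly stationary real sequence with marginal density $h$ and $\sum_l\sqrt{\alpha(l)}<\infty$. Let $I$ be an interval, possibly $\R$, and suppose that for every $l\ge1$ the pair $(Z_1,Z_{1+l})$ has a density $h_l$ with $h_l\le M$ on $I^2$. Let $u_n$ be bounded real Borel functions vanishing outside $I$, such that
\[
\sup_n\|u_n\|_2<\infty,\qquad u_n\to0\text{ weakly in }L^2,\qquad \|u_n\|_\infty=o(\sqrt n).
\]
Put $S_n=n^{-1/2}\sum_{j=1}^n(u_n(Z_j)-\E u_n(Z_j))$ and $v_n=\int u_n^2h$. Then $(v_n)$ is bounded,
\[
\Var S_n-v_n\to0,\qquad\text{and}\qquad \E e^{itS_n}-e^{-t^2v_n/2}\to0\quad\text{for all }t\in\R.
\]
\end{theorem}

The next lemma contains what we need to know about the kernel.

\begin{lemma}\label{lem:kernel}
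Suppose that Assumption A and $(B_1)$ hold.
\begin{itemize}
\item[(a)] The sequence $(\psi_n)$ is bounded in $L^2$ and tends weakly to $0$, and $\|\psi_n\|_\infty=O(b_n^{-1/2})$.
\item[(b)] Under $(B_1')$, we also have $\eta_n:=\sup_z|z\psi_n(z)|\to0$.
\end{itemize}
\end{lemma}

\section{Main results}

\subsection{Asymptotic normality}

As in \cite[Theorem 3.2]{THH}, put
\[
\sigma_1^2(x)=\liminf_n\Var T_n,\qquad \sigma_2^2(x)=\limsup_n\Var T_n,
\]
and let $C_1$ and $C_2$ be the lower and upper limits of $|p|^\kappa|g^{mt}(p)|$ as $|p|\to\infty$.

\begin{theorem}\label{th:main}
Suppose that Assumptions A, B and C hold, that $nb_n\to\infty$, and that
\begin{equation}\label{mixing}
\sum_{l\ge1}\sqrt{\alpha_X(l)+\alpha_U(l)}<\infty.
\end{equation}
\begin{itemize}
\item[(a)] We have $\sigma_2^2(x)<\infty$ and
\begin{equation}\label{clt}
\E e^{itT_n}-\exp\bigl(-\tfrac12t^2\Var T_n\bigr)\to0\qquad\text{for all }t\in\R.
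\end{equation}
Thus $(T_n)$ is tight, each of its subsequential limit laws is $\mathcal N(0,\sigma^2)$ with $\sigma_1^2(x)\le\sigma^2\le\sigma_2^2(x)$, and both $\mathcal N(0,\sigma_1^2(x))$ and $\mathcal N(0,\sigma_2^2(x))$ occur.
\item[(b)] If $(B_1')$ holds and $f_Y$ is continuous at $x$, then
\begin{equation}\label{variance}
\Var T_n=\frac{f_Y(x)}{2\pi x}\int\left|\frac{b_n^\kappa K^{ft}(p)}{g^{mt}(p/b_n)}\right|^2dp+o(1).
\end{equation}
Moreover, with $J=\int|p|^{2\kappa}|K^{ft}(p)|^2dp$,
\begin{equation}\label{bounds}
\frac{f_Y(x)J}{2\pi xC_2^2}\le\sigma_1^2(x)\le\sigma_2^2(x)\le\frac{f_Y(x)J}{2\pi xC_1^2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{THH} it is assumed that $\alpha_X(l),\alpha_U(l)=O(l^{-2-\delta})$ for some $\delta>0$, which implies \eqref{mixing}, and that $nb_n^{1+2\kappa}\to\infty$, which implies $nb_n\to\infty$. A sequence $(s_n)$ linking the bandwidth to the mixing rate is also required there, and is not needed here.

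The conclusion is written there as an equality in law between $\liminf T_n$ and $\mathcal N(0,\sigma_1^2(x))$, and similarly for the upper limit. This has to be understood in terms of limit laws, as in (a). Indeed, for independent data the pathwise lower limit is almost surely constant, by the zero--one law.
\end{remark}

Let $s,A>0$ and $r>1$, and let $\ell$ be the largest integer smaller than $s$. The class $\mathcal F_{x,r}(A,s)$ consists of the densities whose derivatives of orders $1,\dots,\ell$ are bounded by $A$ on $[x/r,rx]$, and whose $\ell$th derivative is H\"older continuous there with exponent $s-\ell$ and constant $A$.

\begin{corollary}\label{cor}
In Theorem~\ref{th:main}, suppose also that $f_X\in\mathcal F_{x,r}(A,s)$, $m\ge\ell$ and $nb_n^{1+2\kappa+2s}\to0$. Then the conclusions remain true with $f_X(x)$ in place of $\E\widehat f_n(x)$ in the definition of $T_n$.
\end{corollary}

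\subsection{Bound for the estimator}

The same estimates give the risk bound of \cite[Theorem 4.2]{THH}.

\begin{theorem}\label{th:risk}
Suppose that Assumptions A, B, C and \eqref{mixing} hold, that $f_X\in\mathcal F_{x,r}(A,s)$ and that $m\ge\ell$. For $b_n=n^{-1/(1+2\kappa+2s)}$,
\[
\E|\widehat f_n(x)-f_X(x)|^2=O\bigl(n^{-2s/(1+2\kappa+2s)}\bigr).
\]
The bound is uniform over the class, given common bounds for the pair densities and for the sum in \eqref{mixing}.
\end{theorem}

The matching lower bound in \cite{THH} is taken from the independent case treated in \cite{BG}, and we add nothing to it.

\section{Examples}

In both examples $x=1$, the sequences $(X_j)$ and $(U_j)$ are i.i.d., $K$ satisfies Assumption A, and $nb_n^{1+2\kappa}\to\infty$. All the printed hypotheses of \cite[Theorem 4.1]{THH} will hold.

\subsection{The variance formula can fail without $(B_1')$}

Let $f_X(y)=ye^{-y}$ and $U_j=\theta V_j$, with $V_j$ uniform on $(0,1)$. Then
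\[
g^{mt}(p)=\frac{\theta^{ip}}{1+ip},\qquad f_Y(y)=\theta^{-1}e^{-y/\theta}.
\]
So Assumption B and $(B_2')$ hold, with $\kappa=C_1=C_2=1$. The factor $\theta^{ip}$ cancels in $\widehat f_n$, so $T_n$ does not depend on $\theta$. For $\theta=1$ condition $(B_1')$ holds. Hence $T_n$ converges in law to $\mathcal N(0,e^{-1}J/2\pi)$ for every $\theta$. For $\theta=2$, formula \eqref{variance} would give the different variance $\frac12e^{-1/2}J/2\pi$.

\subsection{Tightness can fail without Assumption C}

Let $\ln U_1=-\Gamma-2\beta$, where $\Gamma$ has density $\gamma(u)=(\pi u)^{-1/2}e^{-u}1_{\{u>0\}}$ and $\beta$ is an independent Bernoulli variable with mean $1/3$. Then $g^{mt}(p)=(1+ip)^{-1/2}(2+e^{-2ip})/3$ satisfies $(B_1)$ with $\kappa=1/2$. With probability $2^{-k}$, $k\ge1$, let $\ln X_1$ be uniform on $[2k,2k+100^{-k}]$. The density of $Z_1$ is
\[
h(z)=\sum_{k\ge1}\Bigl(\tfrac23q_k(z)+\tfrac13q_k(z+2)\Bigr),\qquad
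q_k(z)=50^k\int_{2k}^{2k+100^{-k}}\gamma(u-z)\,du.
\]
Each $q_k$ is continuous, $q_k\le2\cdot5^k$, and $q_k(2k)\ge5^k$. Also $q_k(z)\le2^{-k}e^{z-2k}$ for $z\le2k-1$. The two upper bounds give $e^{-z}q_k(z)\le2e(5/e^2)^k$ for all $z$. Since $5<e^2$, the function $f_Y(e^z)=e^{-z}h(z)$ is bounded and continuous, and $(B_2)$ holds.

Let $\psi_n^0$ be the function \eqref{psi} for the error $e^{-\Gamma}$. It satisfies Lemma~\ref{lem:kernel}(b), and $\|\psi_n^0\|_2^2\to J/2\pi>0$ by Plancherel's identity. Expanding $3/(2+e^{-2ip})$ in a geometric series gives
\[
\psi_n(z)=\frac32\sum_{k\ge0}(-2)^{-k}\psi_n^0(z-2k).
\]
Hence $\int_{|z-2k|\le\varepsilon}\psi_n^2\to\frac94\,4^{-k}J/2\pi$ for fixed $k$ and $\varepsilon\in(0,1)$. As $h$ is continuous and $h(2k)\ge\frac23\,5^k$,
\[
\liminf_n\int\psi_n^2h\ge\frac32\Bigl(\frac54\Bigr)^k\frac J{2\pi}\qquad\text{for every }k\ge1.
\]
Since $f_X$ vanishes on $(0,e^2)$, formula \eqref{mean} below gives $\E\psi_n(Z_1)=0$. Thus $\Var T_n\to\infty$. The summands of $T_n$ are independent and uniformly $o(1)$, so $T_n/\sqrt{\Var T_n}$ is asymptotically standard normal by Lindeberg's theorem. No subsequence of $(T_n)$ converges in law.

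\section{Proofs}

For complex variables we write $\Cov(\xi,\zeta)=\E\xi\zeta-\E\xi\,\E\zeta$. We use two textbook inequalities.

The first is the mixing inequality \cite[Theorem A.5 and Corollary A.1]{HH}. If $\xi$ is $\sigma(Z_j:j\le k)$-measurable and $\zeta$ is $\sigma(Z_j:j\ge k+l)$-measurable, then
\begin{equation}\label{mix}
|\Cov(\xi,\zeta)|\le24\,\alpha(l)^{1-1/q}\|\xi\|_{L^\infty(\pr)}\|\zeta\|_{L^q(\pr)},\qquad q\in\{2,\infty\}.
\end{equation}
The constant is at most $6$ for real variables, and the factor $4$ accounts for real and imaginary parts.

The second is the Riesz--Thorin theorem \cite[Theorem 1.1.1]{BL} in bilinear form. If a bilinear form on complex integrable simple functions satisfies $|Q(\phi,\chi)|\le N_q\|\phi\|_q\|\chi\|_q$ for $q=1$ and $q=\infty$, then it does so for $q=2$ with $N_2=\sqrt{N_1N_\infty}$.

\subsection{Proof of Theorem \ref{th:general}}

Functions on $I$ are extended by zero. For a Borel set $B\subset I$ of measure $|B|$, we have $\pr(Z_1\in B)^2\le M|B|^2+\alpha(l)$. Letting $l\to\infty$ shows that $h\le\sqrt M$ almost everywhere on $I$. In particular $(v_n)$ is bounded.

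\medskip\noindent\textbf{Step 1: covariances.}
Let $H$ be $\sigma(Z_j:j\le k)$-measurable with $|H|\le1$, and put $Q(\phi,\chi)=\Cov(H\phi(Z_k),\chi(Z_{k+l}))$ for $\phi,\chi\in L^2(I)$. This form is continuous because $h$ is bounded on $I$. The density bounds give $|Q|\le2M\|\phi\|_1\|\chi\|_1$, and \eqref{mix} gives $|Q|\le24\alpha(l)\|\phi\|_\infty\|\chi\|_\infty$. By interpolation,
\begin{equation}\label{key}
\bigl|\Cov\bigl(H\phi(Z_k),\phi(Z_{k+l})\bigr)\bigr|\le7\sqrt{M\alpha(l)}\,\|\phi\|_2^2 .
\end{equation}

Next let $(\phi_n)$ be bounded and weakly null in $L^2(I)$. Then $\phi_n(y)\phi_n(z)$ is bounded and weakly null in $L^2(I^2)$, as one sees by testing against product functions. Being bounded and integrable, $h$ and $h_l$ belong to $L^2(I)$ and $L^2(I^2)$. So for each fixed $l\ge1$,
\begin{equation}\label{weak}
\E\phi_n(Z_1)\to0,\qquad \Cov\bigl(\phi_n(Z_1),\phi_n(Z_{1+l})\bigr)\to0.
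\end{equation}
By \eqref{key} with $H=1$, \eqref{weak} and dominated convergence,
\[
|\Var S_n-v_n|\le(\E u_n(Z_1))^2+2\sum_{l\ge1}\bigl|\Cov\bigl(u_n(Z_1),u_n(Z_{1+l})\bigr)\bigr|\to0.
\]

\medskip\noindent\textbf{Step 2: reduction to independence.}
Fix $t$ and put
\[
P_k=\prod_{j=1}^ke^{itu_n(Z_j)/\sqrt n},\qquad
\phi_n=\sqrt n\,\bigl(e^{itu_n/\sqrt n}-1\bigr),\qquad
\varepsilon_n=\frac{|t|\,\|u_n\|_\infty}{\sqrt n}\to0,
\]
with $P_k=1$ for $k\le0$. Since $|\phi_n-itu_n|\le\varepsilon_n|tu_n|$, the sequence $(\phi_n)$ is bounded and weakly null in $L^2(I)$. From $P_k-P_{k-1}=n^{-1/2}P_{k-1}\phi_n(Z_k)$ we obtain the identity
\[
\E P_j-\E P_1\,\E P_{j-1}
=\frac1{\sqrt n}\Cov\bigl(P_{j-1},\phi_n(Z_j)\bigr)
=\frac1n\sum_{k=1}^{j-1}\Cov\bigl(P_{k-1}\phi_n(Z_k),\phi_n(Z_j)\bigr).
\]
Multiply by $(\E P_1)^{n-j}$, which has modulus at most one, and sum over $j\le n$. This gives
\begin{equation}\label{tele}
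|\E P_n-(\E P_1)^n|\le\sum_{l\ge1}c_n(l),\qquad
c_n(l)=\sup_{k\ge1}\bigl|\Cov\bigl(P_{k-1}\phi_n(Z_k),\phi_n(Z_{k+l})\bigr)\bigr|.
\end{equation}
By \eqref{key}, $c_n(l)$ is at most a constant times $\sqrt{\alpha(l)}$. So the series tends to zero provided $c_n(l)\to0$ for each fixed $l$.

The covariance in \eqref{tele} equals $\E[P_{k-1}W]$, where
\[
W=\phi_n(Z_k)\bigl(\phi_n(Z_{k+l})-\E\phi_n(Z_1)\bigr).
\]
The density bounds give $\|W\|_{L^2(\pr)}\le2\sqrt M\|\phi_n\|_2^2$. For any integer $d\ge1$ we have $|P_{k-1}-P_{k-d}|\le d\varepsilon_n$. Replacing $P_{k-1}$ by $P_{k-d}$ and applying \eqref{mix} with $q=2$, we get
\[
c_n(l)\le2\sqrt M\|\phi_n\|_2^2\bigl(d\varepsilon_n+24\sqrt{\alpha(d)}\bigr)+|\E W|.
\]
Here $\E W$ does not depend on $k$ and tends to zero by \eqref{weak}. Letting $n\to\infty$ and then $d\to\infty$ gives $c_n(l)\to0$. Thus $\E P_n-(\E P_1)^n\to0$.

\medskip\noindent\textbf{Step 3: the independent case.}
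Let $\xi_n=u_n(Z_1)-\E u_n(Z_1)$. Centering multiplies $\E P_n$ and $(\E P_1)^n$ by the same number of modulus one, so $\E e^{itS_n}-(\E e^{it\xi_n/\sqrt n})^n\to0$. By \eqref{weak}, $\E\xi_n^2=v_n+o(1)$. Also $\E|\xi_n|^3\le2\|u_n\|_\infty v_n=o(\sqrt n)$. Hence
\[
\bigl(\E e^{it\xi_n/\sqrt n}\bigr)^n=\Bigl(1-\frac{t^2v_n+o(1)}{2n}\Bigr)^n=e^{-t^2v_n/2}+o(1),
\]
which proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}

Write $b=b_n$ and $w(p)=(1+|p|)^\kappa$. Since $b\le1$, condition $(B_1)$ gives
\begin{equation}\label{weight}
b^\kappa/|g^{mt}(p)|\le w(bp)/c.
\end{equation}

(a) By \eqref{weight}, $|a_n(p)|\le(cx)^{-1}b^{1/2}|(wK^{ft})(bp)|$. The function $wK^{ft}$ is continuous and lies in $L^1\cap L^2$ by Assumption A. Therefore $\|a_n\|_1=O(b^{-1/2})$, $\|a_n\|_2=O(1)$, and $a_n\to0$ uniformly on compact sets. The first fact bounds $\|\psi_n\|_\infty$. The other two imply
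\begin{equation}\label{null}
\|a_nF\|_1\to0\qquad\text{for every }F\in L^2,
\end{equation}
and Plancherel's identity gives the remaining claims.

(b) We have
\[
a_n'(p)=\frac{b^{3/2+\kappa}(K^{ft})'(bp)}{x\,g^{mt}(p)}-a_n(p)\frac{(g^{mt})'(p)}{g^{mt}(p)}.
\]
The second term tends to zero in $L^1$ by \eqref{null} and $(B_1')$. For the first, choose $\rho\in C_c^\infty(\R)$ with $\rho(u)=iu$ on $[-1,1]$. Then $(K^{ft})'=(\rho K)^{ft}=(2\pi)^{-1}\rho^{ft}*K^{ft}$, with the usual convolution on $\R$. Since $w(p+p')\le w(p)w(p')$, it follows that $w\cdot(K^{ft})'\in L^1$. By \eqref{weight}, the first term has $L^1$ norm $O(b^{1/2})$. Integration by parts in \eqref{psi} now gives $\eta_n\le\|a_n'\|_1/2\pi\to0$. \qed

\subsection{Proof of Theorem \ref{th:main}}

(a) Lemma~\ref{lem:kernel}(a) and $nb_n\to\infty$ give $\|\psi_n\|_\infty=o(\sqrt n)$. Under $(B_2')$, apply Theorem~\ref{th:general} with $I=\R$ and $u_n=\psi_n$, so that $S_n=T_n$.

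Under $(B_1')$, apply it with $I=[-1,1]$ and $u_n=\psi_n1_I$. The densities $h_l(y,z)=x^2e^{y+z}f_{Y_1,Y_{1+l}}(xe^y,xe^z)$ have a common bound on $I^2$ by $(B_2)$. Since $|\psi_n-u_n|\le\eta_n$, inequality \eqref{mix} gives
\begin{equation}\label{tail}
\E(T_n-S_n)^2\le\eta_n^2\Bigl(1+48\sum_{l\ge1}\alpha(l)\Bigr)\to0.
\end{equation}

In both cases $\Var T_n=v_n+o(1)$ is bounded and \eqref{clt} holds. The statements about limit laws follow from L\'evy's continuity theorem along subsequences on which $\Var T_n$ converges.

(b) The density $h(z)=xe^zf_Y(xe^z)$ is continuous at $0$. For $0<\varepsilon<1$,
\[
\bigl|v_n-h(0)\|\psi_n\|_2^2\bigr|
\le\|\psi_n\|_2^2\sup_{|z|\le\varepsilon}|h(z)-h(0)|
+\eta_n^2\int_{|z|>\varepsilon}\frac{h(z)+h(0)}{z^2}\,dz.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\Var T_n=xf_Y(x)\|\psi_n\|_2^2+o(1)$. By Plancherel's identity this is \eqref{variance}.

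By \eqref{weight}, the integrand in \eqref{variance} is dominated by $c^{-2}|wK^{ft}|^2$. For $p\ne0$ its limit points lie between $|p|^{2\kappa}|K^{ft}(p)|^2/C_2^2$ and $|p|^{2\kappa}|K^{ft}(p)|^2/C_1^2$. Fatou's lemma, applied in both directions, gives \eqref{bounds}. \qed

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{th:risk}}

Put $F(z)=e^zf_X(xe^z)$, so that $xF$ is the density of $\ln(X_1/x)$ and $F(0)=f_X(x)$. Under Assumption A and $(B_1)$, the relation $f_Y^{mt}=f_X^{mt}g^{mt}$ and Fourier inversion for $K$ give
\begin{equation}\label{mean}
\E\widehat f_n(x)=\frac1{2\pi x}\,\E\int e^{ip\ln(X_1/x)}K^{ft}(b_np)\,dp=\int_{-1}^1K(u)F(-b_nu)\,du.
\end{equation}
Members of $\mathcal F_{x,r}(A,s)$ are uniformly bounded on $[x/r,rx]$, because their oscillations and integrals there are. Hence $F^{(\ell)}$ is H\"older continuous of order $s-\ell$ on $[-\ln r,\ln r]$, with a constant depending only on $A,s,x,r$. Taylor's formula and $(A_1)$ then give $\E\widehat f_n(x)-f_X(x)=O(b_n^s)$, uniformly over the class.

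Changing the centering therefore shifts $T_n$ by $O((nb_n^{1+2\kappa+2s})^{1/2})$, which proves the corollary. For the theorem, \eqref{key} gives
\[
\Var S_n\le\sqrt M\,\|\psi_n\|_2^2\Bigl(1+14\sum_{l\ge1}\sqrt{\alpha(l)}\Bigr).
\]
Since either $T_n=S_n$ or \eqref{tail} holds, $\Var T_n$ is bounded with the stated uniformity. The mean square error is thus $O(b_n^{2s}+n^{-1}b_n^{-1-2\kappa})$, and the chosen bandwidth gives the result. \qed

\end{document}
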